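# A Short Proof of Exact Recovery for Outlier-Robust Tensor Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (2024) states that outlier-robust tensor low-rank representation (OR-TLRR) recovers the row space of the clean data and the positions of the outliers with high probability. The published argument builds a dual certificate from a Neumann series and controls it by matrix concentration. We give a deterministic proof of about one page, which evaluates the optimality condition at a single test point. The statement needs correction: as printed it is false, because its rank bound depends on the units of the data while the solution does not. We add one inequality that fixes these units, and we use the unambiguity condition in the form in which the original proof uses it. Explicit examples show that neither change can be omitted and that the constant in the added inequality is sharp within a factor of 9. The regularization parameter, the rank bound and the conclusion are unchanged. The assumptions on the number and the random location of the outliers are no longer needed.

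## 1 INTRODUCTION

Consider a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ whose $n_2$ lateral slices are data samples, and suppose that

$$\mathcal X=\mathcal L_0+\mathcal E_0,$$

where $\mathcal L_0\ne0$ has low tubal rank and the nonzero lateral slices of $\mathcal E_0$ are indexed by an unknown set $\Theta_0$ of outliers. The task is to find $\Theta_0$ and the row space of $\mathcal L_0$, from which the clean samples can be clustered. OR-TLRR is a convex program for this task, and Theorem 2 of Wu (2024) is its recovery guarantee.

The published proof has several stages. It reformulates exact recovery, derives dual conditions, bounds a product of projections by the matrix Bernstein inequality, defines a certificate by an infinite series, and verifies four properties of that certificate. One step also uses a lower bound on $\mathcal X$ that is not among the hypotheses. Without such a bound the theorem fails, even for matrices with one outlier.

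The printed statement therefore cannot be proved, and our aim is a simple proof of the corrected one. Our contributions are the following.

- We prove a deterministic recovery criterion (Theorem 1). Apart from textbook facts about norms and subgradients, the proof uses only a two-line inequality for vectors.
- We deduce Wu's guarantee, with its scale fixed, for every outlier set and with no probability of failure (Theorem 2).
- We show that every recoverable instance satisfies a condition of the added type (Proposition 1), and that the guarantee is false without the corrections (Proposition 2).

## 2 RELATED WORK

For matrices, Xu et al. (2010) analyzed Outlier Pursuit by constructing a dual certificate at the solution of an oracle problem. Liu et al. (2012) carried this method over to low-rank representation, which is the case $n_3=1$ of OR-TLRR. Their proof is deterministic, and it uses an oracle problem and a Neumann series. It assumes that the dictionary is "relatively well-defined" with a parameter $\beta$. The quantity $\alpha$ that we add to Wu's theorem is their $\beta\|\mathcal X\|$, so the form of the missing hypothesis is due to them. Their theorem bounds the number of outliers and does not exploit the spread of their directions.

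Zhang et al. (2015) introduced the unambiguity condition, which measures that spread, and imposed their hypotheses on a projection of the solution. Zhou and Feng (2017) and Wu (2024) adapted this framework to tensors. We keep the projected solution and replace the rest of the argument. A later journal article (Wu, 2026) also announces a guarantee for OR-TLRR. We have not examined its full text, and all our statements concern the 2024 version.

The closest precedent for our method is the certificate-free analysis of a different program, REAPER, by Lerman et al. (2015). Their alignment statistic resembles the product $\|\mathcal X\|\|\mathcal B(\hat{\mathcal E})\|$ below. We are not aware of an earlier use of our test point. The facts about the nuclear norm that we use are standard (Watson, 1992; Recht et al., 2010).

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

Table 1 lists the notation. We call a lateral slice a column, and we write the t-product by juxtaposition.

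**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal A_j$ | The column $\mathcal A(:,j,:)$ |
| $\Vert\mathcal A\Vert_{2,1}$ | $\sum_j\Vert\mathcal A_j\Vert_F$ |
| $\mathcal B(\mathcal A)$ | $\mathcal A$ with each nonzero column scaled to Frobenius norm 1 |
| $\mathcal P$ | The orthogonal projector $\mathcal V_0\mathcal V_0^H$ onto the row space of $\mathcal L_0$ |
| $\mathcal D$ | The coordinate projector for which $\mathcal A\mathcal D$ retains only the columns in $\Theta_0$ |
| $\mathcal D^c$ | $\mathcal I-\mathcal D$ |
| $r$, $n_{(1)}$ | The tubal rank of $\mathcal L_0$, and $\max(n_1,n_2)$ |

### 3.2 Preliminaries

Fix a transform matrix $\boldsymbol L$ with $\boldsymbol L^H\boldsymbol L=\tau\mathbf I_{n_3}$. Apply it to every tube of a tensor $\mathcal A$, and let $\bar{\mathbf A}$ be the block diagonal matrix of the resulting frontal slices. The t-product and the conjugate transpose correspond to the same operations on these matrices (Kernfeld et al., 2015). We have

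$$\langle\mathcal A,\mathcal C\rangle=\tfrac1\tau\operatorname{Re}\operatorname{tr}(\bar{\mathbf A}^H\bar{\mathbf C})=\sum_j\langle\mathcal A_j,\mathcal C_j\rangle,\qquad \|\mathcal A\|_F^2=\langle\mathcal A,\mathcal A\rangle,$$

$$\|\mathcal A\|=\|\bar{\mathbf A}\|\le\sqrt\tau\,\|\mathcal A\|_F,\qquad \|\mathcal A\|_*=\tfrac1\tau\|\bar{\mathbf A}\|_* .$$

Ranges, row spaces and their projectors are taken block by block. The tubal rank is the largest rank of a block. The polar decomposition is $\mathcal A=\mathcal R|\mathcal A|$, where $|\mathcal A|=(\mathcal A^H\mathcal A)^{1/2}$. The *polar factor* $\mathcal R$ is obtained from $\mathcal A$ by replacing each nonzero singular value by 1. Thus $\mathcal R^H\mathcal R$ and $\mathcal R\mathcal R^H$ project onto the row space and the range of $\mathcal A$.

A program over real tensors presupposes that they form an algebra with identity under these operations, as they do for the DFT and for every real $\boldsymbol L$. Moduli, polar factors and spectral projectors are then real, since every real function of $\mathcal A^H\mathcal A$ is a real polynomial in it. For other transforms, our proofs apply unchanged over complex tensors.

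## 4 EXACT RECOVERY BY OUTLIER-ROBUST TLRR

This section states the results. All proofs are in the supplementary material that follows the references.

### 4.1 Formulation

The OR-TLRR program is

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_{2,1}\quad\text{s.t.}\quad\mathcal X=\mathcal X\mathcal Z+\mathcal E.\tag{1}$$

A solution is *exact* if the range of $\mathcal Z$ is the row space of $\mathcal L_0$ and the column support of $\mathcal E$ is $\Theta_0$. As in Wu (2024), we consider solutions written as

$$(\mathcal Z,\mathcal E)=(\mathcal P+\mathcal H,\ \mathcal E_0-\mathcal X\mathcal H).\tag{2}$$

Feasibility of such a pair means that $\mathcal X\mathcal P=\mathcal L_0$. This holds in particular when $\mathcal L_0$ vanishes on $\Theta_0$. The projected solution is

$$\hat{\mathcal Z}=\mathcal P+\mathcal P\mathcal H\mathcal D,\qquad\hat{\mathcal E}=\mathcal X-\mathcal X\hat{\mathcal Z}=\mathcal E_0-\mathcal L_0\mathcal H\mathcal D .$$

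### 4.2 Recovery Guarantee

Let $\mathcal Q$ be the projector onto the row space of $\mathcal X\hat{\mathcal Z}$. The first three conditions below come from Wu (2024).

**Range Condition:**

$$\operatorname{Range}(\mathcal L_0\mathcal D^c)=\operatorname{Range}(\mathcal L_0),\qquad(\mathcal E_0)_j\notin\operatorname{Range}(\mathcal L_0)\ \text{ for }j\in\Theta_0.\tag{3}$$

**Incoherence Condition:**

$$\max_j\|\mathcal Q_j\|_F^2\le\frac{\mu r}{\tau n_2}.\tag{4}$$

This follows from $\mu$-column-incoherence of $\mathcal X\hat{\mathcal Z}=\mathcal L_0\hat{\mathcal Z}$, whose tubal rank is at most $r$.

**Unambiguity Condition:**

$$\|\mathcal B(\hat{\mathcal E})\|\le\sqrt{\log n_2}\,/\,\theta.\tag{5}$$

The main text of Wu (2024) omits the square root, but the proof of Lemma 6 there uses (5). Proposition 2(c) shows that the square root is required.

**Margin:** Let $\alpha\in[0,\|\mathcal X\|]$ be the largest number such that

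$$\|\mathcal X\mathcal C\|_F\ge\alpha\|\mathcal P\mathcal C\|_F\quad\text{for every tensor }\mathcal C\text{ of size }n_2\times1\times n_3.\tag{6}$$

The margin is positive exactly when the row space of $\mathcal X$ contains that of $\mathcal L_0$. Wu (2024) notes that this inclusion is necessary and uses it in the proof. When it holds, $\alpha$ is at least the smallest nonzero singular value of $\bar{\mathbf X}$.

**Theorem 1.** *Let (2) solve (1), assume (3), and put $\nu=\max_{j\notin\Theta_0}\|\mathcal Q_j\|_F$. If*

$$3\lambda\|\mathcal X\|\,\|\mathcal B(\hat{\mathcal E})\|<1\qquad\text{and}\qquad\lambda\alpha>3\nu,\tag{7}$$

*then $(\mathcal Z,\mathcal E)=(\hat{\mathcal Z},\hat{\mathcal E})$, and this solution is exact.*

Substituting Wu's parameters gives the corrected guarantee.

**Theorem 2.** *Let $\theta,\rho_r>0$, and let (2) be a solution of (1) that satisfies (3)–(5), where*

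$$\lambda=\frac{\theta}{4\sqrt{\log n_{(1)}}\,\|\mathcal X\|}\qquad\text{and}\qquad r\le\frac{\rho_r n_2}{\mu n_1n_3\|\mathcal X\|^2}.\tag{8}$$

*If*

$$\alpha^2>\frac{144\,\rho_r\log n_{(1)}}{\theta^2\,\tau n_1n_3},\tag{9}$$

*then the solution is exact, whatever the size and location of $\Theta_0$.*

Theorem 2 of Wu (2024) omits (9). It assumes instead that $\Theta_0$ is uniformly random with $|\Theta_0|\le\rho_sn_2$, and it claims exactness with probability at least $1-c_1n_{(1)}^{-10}$.

To see the role of (9), multiply the data by a positive number and choose $\lambda$ by (8). The optimal $\mathcal Z$ and conditions (3)–(5) do not change, but a small multiplier makes the rank bound vacuous. Conversely, any data with $\alpha>0$ can be scaled to satisfy (9). So (9) specifies the units in which the rank bound is to be read.

For example, if $\theta\ge4$, $\rho_r=1/10$ and $\tau n_1n_3\ge\log n_{(1)}$, then (9) follows from $\alpha\ge1$. The original proof uses a bound of this kind tacitly. In Lemma 4 it chooses $\hat{\mathcal C}$, with columns of norm at most 1, such that $\langle\hat{\mathcal C},\mathcal X\mathcal H\mathcal D^c\rangle=-\|\mathcal H\mathcal D^c\|_{2,1}$. This is possible only if $\|\mathcal X\mathcal H\mathcal D^c\|_{2,1}\ge\|\mathcal H\mathcal D^c\|_{2,1}$.

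In fact, the hypotheses of any valid recovery theorem must imply a lower bound on the margin.

**Proposition 1.** *If (1) has an exact solution, then $\lambda\alpha\ge1/\sqrt{\tau n_2}$.*

Under (4), the threshold for $\lambda\alpha$ in (7) is therefore within a factor $3\sqrt{\mu r}$ of a necessary one on every instance.

## 5 COUNTEREXAMPLES

The following examples are matrices, with $n_1=2$ and $n_3=\tau=1$. Their outliers are orthogonal to the clean samples.

**Proposition 2.** *Fix $\theta,\rho_r,\rho_s>0$ and $0<c<16$. For each case below and all large $n_2$, there are data with $\Theta_0$ uniformly distributed among the sets of a fixed size at most $\rho_sn_2$ such that, with probability one, (1) has a solution (2) that satisfies (3), (4) and (8) and is not exact.*

- *(a) Condition (5) holds and $\|\mathcal X\|=1$.*
- *(b) Condition (5) holds and $\alpha^2=c\rho_r\log n_{(1)}/(\theta^2\tau n_1n_3)$.*
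- *(c) Condition (9) holds and $\|\mathcal B(\hat{\mathcal E})\|\le(\log n_2)/\theta$.*

Case (a) refutes the printed theorem for every choice of its constants and under either reading of the unambiguity condition. Case (b) shows that 144 in (9) cannot be replaced by a number below 16. Case (c) shows that the square root in (5) cannot be dropped.

## 6 CONCLUSION

Once its scale is fixed, the recovery guarantee for OR-TLRR follows from one application of the optimality condition. The proof needs no oracle problem, certificate construction or concentration inequality, and it applies to every outlier set. We have not determined the best constants in (7), and we have not treated missing entries.

---

# Supplementary Material

## A STANDARD FACTS

The following matrix facts apply to tensors through the map $\mathcal A\mapsto\bar{\mathbf A}$. Here $\mathcal R$ is the polar factor of $\mathcal A$.

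**(F1)** We have $\|\mathcal C\mathcal A\|_*\le\|\mathcal C\|\|\mathcal A\|_*$ and $\sum_j|\langle\mathcal C_j,\mathcal A_j\rangle|\le\|\mathcal C\|\|\mathcal A\|_*$. The second bound is the duality of the two norms, applied after changing the signs of some columns of $\mathcal C$.

**(F2)** We have $\langle\mathcal R,\mathcal A\rangle=\langle\mathcal I,|\mathcal A|\rangle=\|\mathcal A\|_*$. For every $\mathcal M$, the tensors $\mathcal A\mathcal M$ and $|\mathcal A|\mathcal M$ have the same Gram matrix, and hence the same nuclear and Frobenius norms. In particular, $\mathcal A$ and $|\mathcal A|$ have the same column norms.

**(F3)** A subgradient $\mathcal G$ of the nuclear norm at $\mathcal A$ satisfies $\|\mathcal G\|\le1$ and $\langle\mathcal G,\mathcal A\rangle=\|\mathcal A\|_*$. These relations force $\bar{\mathbf G}v=u$ and $\bar{\mathbf G}^Hu=v$ for each pair $(u,v)$ of singular vectors of $\bar{\mathbf A}$ with nonzero singular value. Hence $\mathcal G^H\mathcal R=\mathcal R^H\mathcal R$ and $\mathcal G\mathcal R^H=\mathcal R\mathcal R^H$.

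**(F4)** For orthogonal projectors $\mathcal P$ and $\mathcal Q$,

$$\|\mathcal A\|_*\ge\|\mathcal P\mathcal A\mathcal Q\|_*+\|(\mathcal I-\mathcal P)\mathcal A(\mathcal I-\mathcal Q)\|_* .$$

Indeed, the two blocks have orthogonal ranges and orthogonal row spaces, and their sum is the average of $\mathcal A$ and $(2\mathcal P-\mathcal I)\mathcal A(2\mathcal Q-\mathcal I)$.

**(F5)** If $\|\mathcal P\mathcal A\|_*\ge\|\mathcal A\|_*$, then $\mathcal P\mathcal A=\mathcal A$. A projection cannot increase any singular value, so in this case it preserves all of them, and hence the Frobenius norm.

**(F6)** If $(\mathcal Z,\mathcal E)$ solves (1), there is a subgradient $\mathcal G$ of the nuclear norm at $\mathcal Z$ such that

$$\langle\mathcal G,\mathcal Z-\mathcal Z'\rangle\le\lambda\big(\|\mathcal X-\mathcal X\mathcal Z'\|_{2,1}-\|\mathcal E\|_{2,1}\big)\quad\text{for all }\mathcal Z'.\tag{10}$$

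This holds because zero is a subgradient of the objective at $\mathcal Z$, and the subdifferential of a sum of two finite convex functions is the sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8).

## B PROOFS OF THEOREM 1 AND THEOREM 2

### B.1 An Inequality for Vectors

**Lemma 1.** *Let $e\ne0$, $a$ and $f$ be vectors in a Euclidean space with $\|a\|\le\|f\|$, and let $b=e/\|e\|$. Then*

$$\|e+a\|-\|e-f\|\le|\langle b,a\rangle|+2|\langle b,f\rangle|.$$

*Proof.* Put $h=(\|e\|^2+\|f\|^2)^{1/2}$. Then $\|e+a\|^2\le h^2+2h|\langle b,a\rangle|$, so $\|e+a\|\le h+|\langle b,a\rangle|$. Also $h-\|e-f\|=2\langle e,f\rangle/(h+\|e-f\|)\le2|\langle b,f\rangle|$. ∎

### B.2 Proof of Theorem 1

Dividing the data by $\|\mathcal X\|$ and multiplying $\lambda$ by $\|\mathcal X\|$, we may assume that $\|\mathcal X\|=1$. Then $0<\alpha\le1$. By (3), the column support of $\hat{\mathcal E}$ is $\Theta_0$.

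Let $\mathcal R$ and $\hat{\mathcal R}$ be the polar factors of $\mathcal Z$ and $\hat{\mathcal Z}$. Since $\mathcal P\hat{\mathcal Z}=\hat{\mathcal Z}$, (6) shows that $\hat{\mathcal Z}$ and $\mathcal X\hat{\mathcal Z}$ have the same kernel. Hence $\hat{\mathcal R}^H\hat{\mathcal R}=\mathcal Q$ and $\|\hat{\mathcal R}_j\|_F=\|\mathcal Q_j\|_F$.

We will show that the following two quantities vanish:

$$\mathcal F=\mathcal X(\mathcal I-\mathcal P)\mathcal Z=\mathcal X\mathcal H-\mathcal X\mathcal P\mathcal H,\qquad\varepsilon=\|\mathcal E\mathcal D^c\|_{2,1}.$$

The first is the part of the fit that uses outliers as dictionary atoms. The second is the error on the clean samples. For $j\in\Theta_0$ we have $\mathcal E_j=\hat{\mathcal E}_j-\mathcal F_j$. For $j\notin\Theta_0$ we have $\mathcal E_j=-\mathcal X\mathcal H_j$, so (6) gives

$$\|\mathcal P\mathcal H\mathcal D^c\|_{2,1}\le\varepsilon/\alpha,\qquad\|\mathcal F\mathcal D^c\|_{2,1}\le\varepsilon+\varepsilon/\alpha\le2\varepsilon/\alpha.\tag{11}$$

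We apply (10) at the test point

$$\mathcal Z'=\hat{\mathcal Z}-\mathcal R|\mathcal F|\mathcal D .$$

In each outlier residual, this point replaces $-\mathcal F_j$ by a vector that is no longer, and it uses the exchange to shrink $\mathcal Z$.

**The right side of (10).** Put $\mathcal A=\mathcal X\mathcal R|\mathcal F|$, so that $\mathcal X-\mathcal X\mathcal Z'=\hat{\mathcal E}+\mathcal A\mathcal D$. By (F1) and (F2), $\|\mathcal A_j\|_F\le\|\mathcal F_j\|_F$ and $\|\mathcal A\|_*\le\|\mathcal F\|_*$. Lemma 1 and (F1) give

$$\begin{aligned}\|\mathcal X-\mathcal X\mathcal Z'\|_{2,1}-\|\mathcal E\|_{2,1}&=\sum_{j\in\Theta_0}\big(\|\hat{\mathcal E}_j+\mathcal A_j\|_F-\|\hat{\mathcal E}_j-\mathcal F_j\|_F\big)-\varepsilon\\&\le3\|\mathcal B(\hat{\mathcal E})\|\,\|\mathcal F\|_*-\varepsilon.\end{aligned}\tag{12}$$

**The left side of (10).** The row space of $\mathcal F$ lies in that of $\mathcal Z$, so (F3) gives $\mathcal G^H\mathcal R|\mathcal F|=|\mathcal F|$. Therefore

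$$\langle\mathcal G,\mathcal Z-\mathcal Z'\rangle\ge\|\mathcal Z\|_*-\|\hat{\mathcal Z}\|_*+\langle\mathcal D,|\mathcal F|\rangle.\tag{13}$$

By (F4) and (F1), $\|\mathcal Z\|_*\ge\|\mathcal P\mathcal Z\mathcal Q\|_*+\|\mathcal F(\mathcal I-\mathcal Q)\|_*$. We bound these two terms by duality and (F2), and then apply Cauchy–Schwarz to each column, using (11):

$$\begin{aligned}\|\mathcal P\mathcal Z\mathcal Q\|_*&\ge\langle\hat{\mathcal R},\mathcal P\mathcal Z\rangle=\|\hat{\mathcal Z}\|_*+\langle\hat{\mathcal R},\mathcal P\mathcal H\mathcal D^c\rangle\ge\|\hat{\mathcal Z}\|_*-\nu\varepsilon/\alpha,\\[2pt]\|\mathcal F(\mathcal I-\mathcal Q)\|_*&\ge\langle\mathcal D^c,|\mathcal F|(\mathcal I-\mathcal Q)\rangle=\langle\mathcal D^c,|\mathcal F|\rangle-\langle|\mathcal F|\mathcal D^c,\mathcal Q\rangle\ge\langle\mathcal D^c,|\mathcal F|\rangle-2\nu\varepsilon/\alpha.\end{aligned}$$

Since $\langle\mathcal D+\mathcal D^c,|\mathcal F|\rangle=\|\mathcal F\|_*$, substitution in (13) yields

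$$\langle\mathcal G,\mathcal Z-\mathcal Z'\rangle\ge\|\mathcal F\|_*-3\nu\varepsilon/\alpha.\tag{14}$$

**Comparison.** Combining (10), (12) and (14), we obtain

$$\big(1-3\lambda\|\mathcal B(\hat{\mathcal E})\|\big)\,\|\mathcal F\|_*+\big(\lambda-3\nu/\alpha\big)\,\varepsilon\le0 .$$

Both coefficients are positive by (7), so $\mathcal F=0$ and $\varepsilon=0$.

Because $\mathcal F=0$, the pair $(\mathcal P\mathcal Z,\mathcal E)$ is feasible, and optimality and (F5) give $\mathcal Z=\mathcal P\mathcal Z$. Because $\varepsilon=0$, (11) gives $\mathcal P\mathcal Z=\hat{\mathcal Z}$. Thus $(\mathcal Z,\mathcal E)=(\hat{\mathcal Z},\hat{\mathcal E})$, and $\mathcal E$ has column support $\Theta_0$.

Finally, the range of $\mathcal Z$ lies in that of $\mathcal P$, and $\mathcal X\mathcal Z\mathcal D^c=\mathcal L_0\mathcal D^c$. By (3), each block of $\bar{\mathbf Z}$ therefore has rank at least that of the corresponding block of $\bar{\mathbf P}$. So the two ranges are equal. ∎

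**Remark.** If $\mathcal L_0$ vanishes on $\Theta_0$, Theorem 1 also gives a criterion that does not involve the solution. In this case $\mathcal P\mathcal D=0$, so $\hat{\mathcal Z}\hat{\mathcal Z}^H\succeq\mathcal P$ and all nonzero singular values of $\hat{\mathcal Z}$ are at least 1. Hence $\mathcal Q\preceq\hat{\mathcal Z}^H\hat{\mathcal Z}$ and $\nu\le\max_j\|\mathcal P_j\|_F$. Also $\|\mathcal B(\hat{\mathcal E})\|\le\sqrt{\tau|\Theta_0|}$. For matrices, these bounds in (7) allow an outlier fraction of order $\beta^2/(\mu r)$, as in Liu et al. (2012), though with a smaller constant.

### B.3 Proof of Theorem 2

By (5) and (8), $3\lambda\|\mathcal X\|\|\mathcal B(\hat{\mathcal E})\|\le3/4$. By (4), (8) and (9),

$$9\nu^2\le\frac{9\mu r}{\tau n_2}\le\frac{9\rho_r}{\tau n_1n_3\|\mathcal X\|^2}<\frac{\theta^2\alpha^2}{16\log n_{(1)}\,\|\mathcal X\|^2}=\lambda^2\alpha^2 .$$

Hence Theorem 1 applies. ∎

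## C PROOFS OF PROPOSITION 1 AND PROPOSITION 2

These results are not used in the recovery proof.

### C.1 Proof of Proposition 1

Let $\mathcal R$ be the polar factor of an exact solution $\mathcal Z$, so that $\mathcal R\mathcal R^H=\mathcal P$. For a column $\mathcal C$, apply (10) with $\mathcal Z'=\mathcal Z-\mathcal C\mathcal C^H\mathcal R$. By (F3), the left side is $\langle\mathcal G\mathcal R^H,\mathcal C\mathcal C^H\rangle=\|\mathcal P\mathcal C\|_F^2$. The right side is at most

$$\lambda\|\mathcal X\mathcal C\mathcal C^H\mathcal R\|_{2,1}\le\lambda\sqrt{n_2}\,\|\mathcal X\mathcal C\|_F\,\|\mathcal C^H\mathcal R\|\le\lambda\sqrt{\tau n_2}\,\|\mathcal X\mathcal C\|_F\,\|\mathcal P\mathcal C\|_F .$$

Thus $\|\mathcal P\mathcal C\|_F\le\lambda\sqrt{\tau n_2}\,\|\mathcal X\mathcal C\|_F$ for every $\mathcal C$, as required. ∎

### C.2 Proof of Proposition 2

Write $n=n_2$, choose $\Theta_0$ uniformly among the sets of size $s$, and put $m=n-s$. Let $v$ and $w$ be the indicator vectors of $\Theta_0^c$ and $\Theta_0$, scaled to unit length. Let $u_1,u_2$ be the standard basis of $\mathbb R^2$. For $0<\alpha\le t$, set

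$$\mathcal L_0=\alpha\,u_1v^T,\qquad\mathcal E_0=t\,u_2w^T.$$

Then (3) holds, $r=1$, $\mathcal P=vv^T$, $\mathcal X\mathcal P=\mathcal L_0$, $\|\mathcal X\|=t$, and the margin is $\alpha$.

Take $\lambda$ from (8), and put $p=\lambda\alpha\sqrt m$ and $q=\lambda t\sqrt s$. For any $\mathcal Z$, write $x=v^T\mathcal Zv$ and $y=w^T\mathcal Zw$. Then

$$\|\mathcal Z\|_*\ge|x|+|y|,\qquad\lambda\|\mathcal X-\mathcal X\mathcal Z\|_{2,1}\ge p|1-x|+q|1-y|.$$

The second bound follows by summing the first coordinates of the clean residuals and the second coordinates of the outlier residuals. We use two regimes.

- If $p,q<1$, the objective is at least $p+q+(1-\max(p,q))\|\mathcal Z\|_*$, and it equals $p+q$ at $\mathcal Z=0$. So $(0,\mathcal X)$ is the unique solution.
- If $p,q\ge1$, the objective is at least 2. So $(vv^T+ww^T,0)$ is a solution.

Neither solution is exact. Both have $\hat{\mathcal Z}=\mathcal P$ and $\hat{\mathcal E}=\mathcal E_0$. Hence $\|\mathcal B(\hat{\mathcal E})\|=\sqrt s$, condition (4) holds with $\mu=n/m$, and the rank bound in (8) reads $t^2\le\rho_rm/2$. For large $n$, the following choices meet all the requirements.

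(a) Take $s=t=1$ and $\alpha=m^{-1/2}$. Then $p=q=\theta/(4\sqrt{\log n})<1$.

(b) Take $s=1$, $t^2=\rho_rm/2$ and $\alpha^2=c\rho_r\log n/(2\theta^2)$. Then $p^2=c/16<1$ and $q=\theta/(4\sqrt{\log n})<1$.

(c) Take $s=\lfloor(\log n)^2/\theta^2\rfloor$ and $\alpha^2=t^2=\rho_rm/2$. Then (9) holds, $p\ge q$, and $q\sim\sqrt{\log n}/4\to\infty$. ∎
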